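# OpenBook: Incentivized Exploration for Bandits with Fully Public Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce OpenBook, a way to make selfish Bayesian agents explore when each of them sees every earlier message and action. Existing regret guarantees for incentive-compatible exploration rely on agents not seeing one another's recommendations. We replace that secrecy with noise: the principal publishes perturbed estimates and conceals how much they were perturbed. The resulting posterior uncertainty lets it place the common posterior mean exactly where exploration requires. For smooth priors and Gaussian reward noise, we prove three results. (1) With $K$ independent arms, $O(\log T)$ initial samples per arm give regret $O(\sqrt{KT\log^3T})$ and polylogarithmic gap-dependent regret. (2) When the prior means differ, $\Omega(\log T)$ initial samples are necessary. (3) For every compact action set in $\mathbb R^d$ and correlated priors, regret $\tilde O(d^{11/4}\sqrt T)$ is attainable, up to an additive warm-start cost of $(d+\log T)^{O(\log\log T)}$. Incentive compatibility is exact, and the regret bounds hold for each bounded parameter, without averaging over the prior.

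## 1. Introduction

A platform learns which option is best only if users try uncertain options, and each user would prefer that someone else did so. Incentivized exploration [1, 2, 3] resolves this through the platform's control of information. The standard method hides a few exploratory recommendations among many exploitative ones. This requires a private channel to each user, because a user who sees other recommendations can tell when hers is the exception.

Bahar, Smorodinsky and Tennenholtz [8] asked what remains possible when agents observe one another. For two actions with deterministic rewards, they gave a mechanism for networks with few high-degree agents, and showed that exploration can fail under complete visibility. With noisy rewards, their obstruction leaves a basic question: does a short warm start, as commonly allowed in this literature [4, 5, 7], restore low regret under complete visibility? The warm start cannot separate arms with close means, so almost all exploration must still happen in public. To our knowledge, the question was open even for two arms.

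We answer it positively. *If the principal publishes an estimate carrying a secret amount of noise, agents must allow for the possibility that it is inaccurate. Ruling out chosen parts of that possibility moves their posterior mean by prescribed amounts.* The resulting method, **OpenBook**, uses only broadcasts. Rewards are reported to the principal alone, who decides what to publish.

**Contributions:**

1. **Near-minimax regret for $K$ arms:** A warm start of $O(\log T)$ samples per arm gives the unconstrained minimax and gap-dependent rates up to logarithms (Theorem 7).
2. **Arbitrary linear bandits:** Square-root regret is possible for every compact action set, with no separation, curvature or independence assumption (Theorem 8).
3. **A matching warm-start bound:** With $n_0$ initial samples, some instance has regret $\Omega(Te^{-O(n_0)})$ (Theorem 9).

Both policies are incentive compatible on every observation network, without knowing the network (Theorem 6).

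## 2. Background and Problem Setting

### 2.1 Linear Bandits with a Warm Start

The action set $\mathcal X$ is a compact subset of the unit ball of $\mathbb R^d$. Playing $x_t$ yields $\langle x_t,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise. The $K$-armed bandit is the case $\mathcal X=\{e_1,\dots,e_K\}$. The horizon $T\ge\max(d,16)$ is known.

A *warm start of size $n_0$* gives the principal $n_0$ independent private samples from $\mathcal N(\theta,I)$. For $K$ arms this means $n_0$ pulls of each arm. For any spanning action set, it can be obtained from $2dn_0$ pulls, in coordinates where the matrix $V$ of Lemma 2 is the identity.

**Definition 1.** The regret at a fixed parameter $\theta^*$, over the $T$ rounds after the warm start, is
$$R(T,\theta^*)=\mathbb E_{\theta^*}\sum_{t=1}^T\Big(\max_{x\in\mathcal X}\langle x,\theta^*\rangle-\langle x_t,\theta^*\rangle\Big).$$

We write $\|u\|_P=(u^\top Pu)^{1/2}$ and $\lambda=\sqrt{6\log T}$. The letter $C$ denotes absolute constants. Choices among maximizers use fixed measurable rules.

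### 2.2 Incentive Model

The principal and agents share a prior $\pi$ on $\theta$, and the principal commits to a known policy. In round $t$ it broadcasts any number of announcements, followed by a recommendation $x_t$ to a new agent. Let $\mathcal P_t$ contain everything broadcast up to and including $x_t$.

**Definition 2.** A policy is **publicly Bayesian incentive compatible** (publicly BIC) if, almost surely, for every $t$,
$$x_t\in\arg\max_{x\in\mathcal X}\big\langle x,\mathbb E[\theta\mid\mathcal P_t]\big\rangle .$$

As usual, an agent follows a recommendation that is optimal for her. Past actions are therefore also part of $\mathcal P_t$.

**Assumption 1.** The prior has a finite mean and a positive $C^1$ density satisfying $\|\nabla\log\pi(u)\|\le L(1+\|u\|)$, with $L\ge1$.

This covers all nondegenerate Gaussians, their finite mixtures, and Student distributions with a finite mean. We fix a known bound $D\ge1$ on the parameters at which regret is evaluated, and put $G=L(D+2)$.

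### 2.3 Two Basic Tools

The first lemma says that a smooth prior has little effect on a concentrated law.

**Lemma 1.** There is an absolute constant $C_0\ge1$ with the following property. Let $\|y\|\le D+1$ and $C_0G\epsilon\le1$. Let $Q$ be a joint law of $\theta$ and other variables, under which $\theta$ is a mixture of Gaussians, each satisfying $\mathbb E\|\theta-y\|^2\le\epsilon^2$. Let $Q^\pi$ be the law proportional to $\pi(\theta)\,dQ$. Then every real $Y\in L^2(Q)$ satisfies
$$|\mathbb E_{Q^\pi}Y-\mathbb E_QY|\le C_0G\epsilon\,(\mathbb E_QY^2)^{1/2}.$$

*Proof.* Put $W=\|\theta-y\|/\epsilon$ and $g=\pi(\theta)/\pi(y)$. The Gaussian moment generating function gives $\mathbb E_Qe^{W^2/8}\le2$. Assumption 1 gives
$$|\log g|\le L(D+2+\epsilon W)\epsilon W\le2G\epsilon(1+W^2).$$
For $C_0\ge64$, it follows that $|g-1|\le CG\epsilon\,e^{W^2/16}$, so $\|g-1\|_{L^2(Q)}\le2CG\epsilon$. If also $C_0\ge4C$, then $\mathbb E_Qg\ge1/2$ and $\|g/\mathbb E_Qg-1\|_{L^2(Q)}\le C_0G\epsilon$. Cauchy–Schwarz completes the proof. ∎

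The second is the known existence of small volumetric spanners [20, 21]. We include the determinant argument.

**Lemma 2.** Every nonempty compact $X\subset\mathbb R^d$ contains points $x_1,\dots,x_{2d}$, possibly repeated, such that $xx^\top\preceq V:=\sum_sx_sx_s^\top$ for all $x\in X$.

*Proof.* Work in the span of $X$, of dimension $d'\le d$, and choose the points to maximize $\det V$. Put $a_s=V^{-1/2}x_s$ and $b=V^{-1/2}x$. Replacing $x_s$ by $x$ cannot increase the determinant, so
$$(1-\|a_s\|^2)(1+\|b\|^2)+\langle a_s,b\rangle^2\le1.$$
Summing over $s$ gives $\|b\|^2\le d'/(2d-d'+1)\le1$. ∎

## 3. Method: OpenBook

### 3.1 Key Insight: Noise Creates Exact Ties

If the principal names the arm with the highest estimate, agents learn that every other estimate is lower. If it names the winner of a *noisy* comparison, a losing arm may still have the higher estimate. That possibility can exactly offset the possibility that the arm is slightly behind.

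Suppose that, given the public information, the pairs $(\theta_a,u_a)$ for $a\in S$ are independent. Here $u_a=\theta_a+\mathcal N(0,1/n)$ is private, and $q_a$ denotes its density given the public information. Fix $h\ge n^{-1/2}$. Draw independent secret handicaps $H_a$, equal to $h$ with probability $1/4$ and to $0$ otherwise. Announce
$$v=\max_{a\in S}(u_a-H_a)\quad\text{and the maximizing arm }a^\circ. \tag{1}$$

**Proposition 3.** Suppose that
$$|(\log q_a)'|\le\frac1{100h}\quad\text{on }[v-h,v+h],\text{ for all }a\in S. \tag{2}$$
Then there are numbers $b_a\in[1/8,1/4]$, determined by public information, with the following property. After the principal announces
$$S'=\{a^\circ\}\cup\{a\in S\setminus\{a^\circ\}:u_a\ge v-b_ah\}$$
and the values $u_a$ for $a\in S\setminus S'$, all arms in $S'$ have the same posterior mean. This mean is at least $v$.

*Proof.* Announcement (1) imposes $u_{a^\circ}-H_{a^\circ}=v$ on the winner and $u_a-H_a<v$ on each other arm. The second announcement also imposes a separate condition on each arm. The posterior therefore remains a product.

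First ignore the weights $q_a$, and write $z_a=(u_a-v)/h$. The winner has $z_{a^\circ}=1$ with probability $1/4$ and $z_{a^\circ}=0$ otherwise, so its mean is $1/4$. Another arm that passes threshold $b$ has density proportional to $1$ on $[-b,0)$ and to $1/4$ on $[0,1)$. Its mean is
$$g(b)=\frac{1/8-b^2/2}{b+1/4},\qquad g(1/8)=\frac14+\frac1{16},\qquad g(1/4)=\frac14-\frac1{16}.$$

The actual conditional law of $u_a$ is this law reweighted by $q_a$. Its support lies in an interval of length $5h/4$, on which $q_a$ varies by a factor of at most $e^{1/80}$. Reweighting therefore moves the law by at most $1/80$ in total variation, and its mean by at most $h/64$.

Differentiating the Gaussian convolution $q_a$ gives Tweedie's formula,
$$\mathbb E[\theta_a\mid u_a=u]=u+(\log q_a)'(u)/n. \tag{3}$$
By (2), the correction is at most $h/100$. The two errors sum to less than $h/32$.

Thus the winner's posterior mean is strictly within $h/32$ of $v+h/4$. Another survivor's mean is above the winner's when $b=1/8$ and below it when $b=1/4$. It is continuous in $b$, so some $b_a$ gives equality. ∎

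### 3.2 Steering with Noise of Secret Depth

For a general action set, the plausible actions cannot all be tied. We instead move the posterior mean through a sequence of points, each of which makes a useful action optimal.

**Proposition 4.** Condition on the public information, and fix a Euclidean norm $|\cdot|$ with its inner product. Let $\omega$ be known to the principal, and put $Z=\mathbb E[\theta\mid\omega]$ and $p_0=\mathbb EZ$. Let $E$ be an event determined by $\omega$, with $\Pr(E)<1$. Suppose that $p_1,\dots,p_k$ and $\kappa>0$ satisfy
$$\sum_{s=1}^k|p_s-p_{s-1}|\le\kappa,\qquad \mathbb E\big[\mathbf 1_E\langle w,Z-p_s\rangle_+\big]\ge\kappa\quad\text{for all }|w|=1,\ 1\le s\le k. \tag{4}$$
Then there are disjoint events $F_1,\dots,F_k\subseteq E$, determined by $\omega$ and independent randomness, such that
$$\mathbb E[\theta\mid\text{none of }F_1,\dots,F_s\text{ occurs}]=p_s\quad\text{for every }s.$$

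*Proof.* The set $\{\mathbb E[f(\omega)(Z-p_s)]:0\le f\le\mathbf 1_E\}$ is convex and compact, being a continuous linear image of a convex weak-star compact set. By (4), its support function is at least $\kappa$ on the unit sphere. It therefore contains the ball of radius $\kappa$.

Put $\alpha_s=|p_s-p_{s-1}|/\kappa$ and $g_0=1$. Suppose that $0\le g_{s-1}\le1$ and $\mathbb E[g_{s-1}(Z-p_{s-1})]=0$. Then $\mathbb E[g_{s-1}(Z-p_s)]$ has norm at most $\alpha_s\kappa$. It therefore equals $\alpha_s\mathbb E[f_s(Z-p_s)]$ for some $0\le f_s\le\mathbf 1_E$.

Set $g_s=g_{s-1}-\alpha_sf_s$. Then $\mathbb E[g_s(Z-p_s)]=0$. Also $g_s\ge0$ because $\sum_s\alpha_s\le1$, and $g_s=1$ outside $E$. Given $\omega$, draw disjoint events $F_s$ with probabilities $\alpha_sf_s(\omega)$. The required conditional mean is $\mathbb E[g_sZ]/\mathbb Eg_s=p_s$. ∎

The tour through $p_1,\dots,p_k$ is always completed outside $E$. We take $E$ to be the event that a published estimate still contains added noise. Removing the noise one layer at a time then guarantees a complete tour around the unperturbed estimate.

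Fix the parameters
$$\beta=5(\sqrt d+\lambda),\qquad \sigma=\frac1{200\beta},\qquad \rho=\sqrt{1-\sigma^2},\qquad \delta=\frac{\sigma}{200d},$$
$$M=\lceil(2\beta/\delta)^2\rceil,\qquad \gamma=\frac M{M+1},\qquad c_0=\lceil(400C_0G\beta)^2\rceil .$$
Suppose the public posterior is proportional to $\pi\cdot\mathcal N(m,P^{-1})$, and the principal holds a fresh estimate $\hat\theta\sim\mathcal N(\theta,(MP)^{-1})$. It draws a secret depth $\tau$ with $\Pr(\tau=n)=2^{-n-1}$ for $n\ge0$. With independent standard Gaussian vectors $\xi_i$, it sets
$$y_\tau=\hat\theta,\qquad y_{i-1}=m+\rho(y_i-m)+\sigma(\gamma P)^{-1/2}\xi_i\quad(i=\tau,\dots,1). \tag{5}$$
These points are announced in the order $y_0,y_1,\dots$. Let $\omega_i$ be the next item in this sequence: $y_{i+1}$ if $\tau>i$, and "stop" if $\tau=i$. Use the norm $|u|=\|u\|_{\gamma P}$.

**Proposition 5.** Condition on $\tau\ge i$ and on $y_0,\dots,y_i$. Suppose that $P\succeq c_0I$, $\|m\|\le D+1$ and $|y_i-m|\le\beta$. Then (4) holds for any $2d$ points within distance $\delta$ of $y_i$, with $\omega=\omega_i$, $E=\{\tau>i\}$ and $\kappa=0.04\sigma$.

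*Proof.* Use coordinates in which $m=0$ and $\gamma P=I$, and write $y=y_i$. Let $Q$ be the conditional law obtained by omitting the factor $\pi$. The actual conditional law is $Q^\pi$.

**Step 1:** Without the factor $\pi$, we have $\hat\theta\sim\mathcal N(0,I)$ and $\theta\mid\hat\theta\sim\mathcal N(\gamma\hat\theta,\gamma(1-\gamma)I)$. The chain (5) is stationary and reversible. It can therefore be generated forwards and stopped at the independent time $\tau$.

Hence, under $Q$, the remaining depth $n=\tau-i$ has the original geometric law, and
$$\theta\mid n\ \sim\ \mathcal N\Big(\gamma\rho^ny,\ \big[\gamma(1-\gamma)+\gamma^2(1-\rho^{2n})\big]I\Big). \tag{6}$$
Since $1-\gamma\le\sigma^2$, the variance in each direction is at most $\min\{1,(n+1)\sigma^2\}$. The mean is within $(n+1)\sigma^2\beta=(n+1)\sigma/200$ of $y$. Using $\mathbb E(n+1)=2$ and $\mathbb E(n+1)^2=6$, every unit $w$ satisfies
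$$|\mathbb E_Q\langle w,\theta-y\rangle|\le0.01\sigma,\qquad \mathbb E_Q\langle w,\theta-y\rangle^2\le4\sigma^2 .$$

**Step 2:** On $E$, write $y_{i+1}=\rho y+\sigma\zeta$. Under $Q$ and given $E$, the vector $\zeta$ is standard Gaussian and independent of $n$. Moreover,
$$\mathbb E_Q[\theta\mid n,\zeta]=\gamma\rho^ny+\gamma\rho^{n-1}\sigma\zeta .$$
Let $E_w=E\cap\{\langle w,\zeta\rangle>0\}$. The contribution of $\zeta$ on $E_w$ is nonnegative for every $n$. Keeping it only for $n=1$ gives
$$\mathbb E_Q[\mathbf 1_{E_w}\langle w,\theta-y\rangle]\ge\frac{\gamma\sigma}{4\sqrt{2\pi}}-0.01\sigma\ge0.08\sigma .$$

**Step 3:** In the original coordinates, each component of (6) has second moment about $m$ at most $(\beta^2+d)/(\gamma c_0)\le4\beta^2/c_0$. Lemma 1 thus applies with $C_0G\epsilon\le1/200$. Passing to $Q^\pi$ changes each of the first moments in Steps 1 and 2 by at most $0.01\sigma$.

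Consequently $|p_0-y|\le0.02\sigma$, and the tour has length at most $0.02\sigma+4d\delta=\kappa$. Since $E_w$ is determined by $\omega_i$,
$$\mathbb E[\mathbf 1_E\langle w,Z-p_s\rangle_+]\ge\mathbb E[\mathbf 1_{E_w}\langle w,\theta-y\rangle]-\delta\ge0.07\sigma-\delta\ge\kappa .\qquad∎$$

### 3.3 Complete Algorithms

To *fall back* means to make no further announcements and recommend an action that is optimal for the public posterior mean in all remaining rounds.

**Algorithm 1: OpenBook for $K$ arms.** Set
$$n_0=\lceil(12800\,C_0G\lambda)^2\rceil,\qquad A=\lceil800\cdot64^2\lambda^2\rceil,$$
$$n_j=n_0A^{2j},\qquad \varepsilon_j=\lambda/\sqrt{n_j},\qquad h_j=64\varepsilon_j .$$
The warm start is batch $0$, and $S_0$ contains all arms. For $j=0,1,\dots$:

1. Let $u_a$ be the mean of batch $j$ of arm $a\in S_j$. Make announcement (1) with $h=h_j$.
2. If (2) fails, fall back. Otherwise make the announcement of Proposition 3 and set $S_{j+1}=S'$.
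3. If an arm outside $S_{j+1}$ has a higher posterior mean than the survivors, fall back.
4. Recommend each survivor $n_{j+1}$ times, in a fixed order. These rewards form batch $j+1$ and remain private.
5. Publish the survivors' old means $u_a$.

The linear algorithm groups data into *packets*. A packet of type $0$ is one warm-start vector, with Gram matrix $V_0=I$. A packet of type $j\ge1$ contains one reward for each of the $2d$ actions in the last tour of phase $j$. Its Gram matrix is $V_j$. Rewards from other tours are discarded.

**Algorithm 2: OpenBook for linear bandits.** Given a number of phases $J$, set
$$B=\Big(\frac{T\beta(M+1)}d\Big)^{1/(2-2^{-J})},\qquad c_j=\Big\lceil\frac{B\sqrt{c_{j-1}}}{(M+1)^{J-j}}\Big\rceil\quad(1\le j\le J),$$
and $n_j=c_j(M+1)^{J-j}$ for $0\le j\le J$. Publish $c_0$ packets of type $0$. For $j=1,\dots,J$:

1. Let $m_j$ and $P_j$ be the least-squares estimate and Gram matrix of all published packets. Write $|u|_j=\|u\|_{\gamma P_j}$.
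2. For each published packet, take $M$ unused packets of the same type. Compute their least-squares estimate $\hat\theta_j$ and generate the chain (5), with depth $\tau_j$.
3. For $i=0,\dots,\tau_j$, run a tour:
   - Announce $y_i$. Let $X_j(y_i)$ be the compact set of actions that are optimal for some $p$ with $|p-y_i|_j\le\delta$.
   - Choose $x_1,\dots,x_{2d}\in X_j(y_i)$ by Lemma 2, with corresponding points $p_1,\dots,p_{2d}$.
   - If (4) fails for the $\omega,E,\kappa$ of Proposition 5, fall back. Otherwise draw the events of Proposition 4.
   - For $s=1,\dots,2d$, announce whether $F_s$ occurred. If so, end this tour. If not, recommend $x_s$ for $n_j$ rounds.
4. Announce "stop". Publish the packets used in line 2 and $c_j$ packets of type $j$.

After phase $J$, recommend an action that is optimal for the public posterior mean. Let $m_{J+1}$ and $P_{J+1}$ denote the final public estimate and Gram matrix.

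The tour with $i=\tau_j$ is never interrupted by an $F_s$, so it supplies $n_j$ packets. After phase $j$, exactly $c_i(M+1)^{j-i}\le n_i$ packets of each type $i\le j$ have been used. The algorithm therefore never runs out of data, and
$$P_1=c_0I,\qquad P_{j+1}=(M+1)P_j+c_jV_j. \tag{7}$$

### 3.4 Incentive Analysis

**Assumption 2.** For Algorithm 1, the prior is a product of one-dimensional priors, each satisfying Assumption 1.

**Theorem 6.** Algorithm 1 under Assumption 2, and Algorithm 2 under Assumption 1, are publicly BIC. They remain BIC if each agent sees her recommendation and only part of the other broadcasts and actions.

*Proof.*

**Step 1:** At a phase boundary, every previous announcement is a function of data that are now public and of independent randomness. Unused rewards have affected no decision. The likelihood of the public history, as a function of $\theta$, is therefore proportional to the Gaussian likelihood of the published data.

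For Algorithm 1, the posterior is thus a product. For Algorithm 2, it is proportional to $\pi\cdot\mathcal N(m_j,P_j^{-1})$. In both cases, the noise in unused data is independent of $\theta$ and the public history.

**Step 2:** Each decision to fall back depends only on public information, and the subsequent recommendations are optimal by definition. Otherwise, Algorithm 1 recommends arms that are tied by Proposition 3 and optimal by line 3.

In Algorithm 2, the events $F_s$ of earlier tours depend only on points already announced and on independent randomness. They add no information about $(\theta,\omega_i)$ beyond $y_0,\dots,y_i$ and $\tau_j\ge i$. Proposition 4 then shows that the public posterior mean is $p_s$ whenever $x_s$ is recommended. The action $x_s$ is optimal at $p_s$.

**Step 3:** Let an agent's information be $\mathcal I_t\subseteq\mathcal P_t$, with $x_t$ measurable with respect to $\mathcal I_t$. The tower property gives $\mathbb E[\langle x_t-x,\theta\rangle\mid\mathcal I_t]\ge0$ for every $x\in\mathcal X$. ∎

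### 3.5 Regret Analysis

For $K$ arms, let $\mu^*=\max_a\theta_a^*$ and $\Delta_a=\mu^*-\theta_a^*$.

**Theorem 7.** Under Assumption 2, Algorithm 1 uses $n_0=O(G^2\log T)$ initial samples per arm. For every $\theta^*\in[-D,D]^K$,
$$R(T,\theta^*)\le C\min\Big\{\sqrt{KT\log^3T},\ \sum_{a:\Delta_a>0}\frac{\log^3T}{\Delta_a}\Big\}+CD .$$

*Proof.* Draw all batches in advance. With probability $1-O(1/T)$, for all $a$ and all $j\le T$, both the mean of batch $j$ and the pooled mean of batches $0,\dots,j$ are within $\varepsilon_j$ of $\theta_a^*$. The complementary event contributes $O(D)$ regret. On the good event, we show inductively that a fixed best arm $a^*$ survives and that the algorithm never falls back.

**Step 1:** If $a^*\in S_j$, the announced score $v_j$ satisfies
$$\mu^*-65\varepsilon_j\le v_j\le\mu^*+\varepsilon_j. \tag{8}$$
Thus $u_{a^*}\ge v_j-2\varepsilon_j\ge v_j-h_j/8$, and $a^*$ passes every permitted threshold. Every survivor has $u_a\ge v_j-h_j/4$, so
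$$a\in S_{j+1}\quad\Longrightarrow\quad\Delta_a\le\tfrac32h_j. \tag{9}$$

**Step 2:** We verify (2). Fix $a\in S_j$ and $u\in[v_j-h_j,v_j+h_j]$, so that $|u-\mu^*|\le3h_j$. Let $N$ be the number of published samples of arm $a$, and let $y$ be their mean. For $j=0$, take $N=y=0$.

Put $\bar u=(Ny+n_ju)/(N+n_j)$, and note that $|\bar u|\le D+1$. Given $u_a=u$, the posterior is proportional to $\pi_a\cdot\mathcal N(\bar u,1/(N+n_j))$. Lemma 1 gives
$$\big|\mathbb E[\theta_a\mid u_a=u]-\bar u\big|\le\frac{C_0G}{N+n_j}. \tag{10}$$
Together with (3), this yields $|(\log q_a)'(u)|\le N|y-u|+C_0G$.

Our choice of $n_0$ ensures $C_0Gh_j\le1/200$. For $j\ge1$, we have $N\le2n_{j-1}$, and (9) for the preceding phase gives
$$|y-u|\le\varepsilon_{j-1}+\tfrac32h_{j-1}+3h_j\le2h_{j-1}.$$
Hence $h_jN|y-u|\le4\cdot64^2\lambda^2/A\le1/200$. This proves (2).

**Step 3:** Suppose arm $a$ is eliminated in phase $j$. All its data are then public, and its posterior never changes again. By (10) at the observed $u_a$, its posterior mean is at most
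$$\theta_a^*+2\varepsilon_j\le u_a+3\varepsilon_j\le v_j-5\varepsilon_j\le\mu^*-4\varepsilon_j .$$
This is below $v_j$. By (8) and $A\ge65$, it is also below every later score. The survivors' common mean is at least the current score, so line 3 never triggers.

**Step 4:** By (9), an arm pulled in phase $j$ satisfies $n_{j+1}\le A^2(96\lambda)^2/\Delta_a^2$. Batch sizes grow geometrically, so its total number of pulls $N_a$ is at most $C\log^3T/\Delta_a^2$. This gives the gap-dependent bound. It also gives $N_a\Delta_a\le(CN_a\log^3T)^{1/2}$. Summing over arms and using $\sum_aN_a=T$ gives the other bound. ∎

**Theorem 8.** Let Assumption 1 hold and let $1\le J\le T$. Algorithm 2 uses a warm start of size $n_0\le G^2\,[C(d+\log T)]^{4J+1}$. For every $\|\theta^*\|\le D$,
$$R(T,\theta^*)\le CJd\,\Big[d(d+\log T)^{5/2}\,T\Big]^{1/(2-2^{-J})}+Cn_0 .$$
In particular, $J=\lceil\log_2\log T\rceil$ gives
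$$R(T,\theta^*)=O\Big(d^{3/2}(d+\log T)^{5/4}\sqrt T\,\log\log T+n_0\Big).$$

*Proof.* Regret is nonnegative in each round. We may therefore run all $J$ phases to completion and then add $T$ final rounds.

**Step 1:** Under $\theta^*$, write
$$m_1-\theta^*=P_1^{-1/2}g_0,\qquad \hat\theta_j-\theta^*=(MP_j)^{-1/2}g_j.$$
The least-squares update and the chain (5) take the forms
$$P_{j+1}(m_{j+1}-\theta^*)=P_j(m_j-\theta^*)+(MP_j)^{1/2}g_j+(c_jV_j)^{1/2}g_j',$$
$$y_{\tau_j-n}-m_j=\rho^n(\hat\theta_j-m_j)+\sqrt{1-\rho^{2n}}\,(\gamma P_j)^{-1/2}g_{j,n}.$$
Each of $g_0,g_j,g_j',g_{j,n}$ is a standard Gaussian vector, so its norm exceeds $\beta/5$ with probability at most $T^{-3}$. Also $\Pr(\tau_j>3\log T)\le T^{-2}$.

With probability $1-O(1/T)$, all these norms are at most $\beta/5$ and all depths are at most $3\log T$. The complementary event contributes $O(D)=O(n_0)$ regret. We work on the good event.

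**Step 2:** By (7),
$$\|m_{j+1}-\theta^*\|_{P_{j+1}}\le\frac{\|m_j-\theta^*\|_{P_j}}{\sqrt{M+1}}+\frac{2\beta}5 .$$
Induction gives $\|m_j-\theta^*\|_{P_j}\le3\beta/5$. Hence $\|m_j\|\le D+1$ and $|\hat\theta_j-m_j|_j\le4\beta/5$. Since $1-\rho^n\le\sqrt{1-\rho^{2n}}\le\sigma\sqrt n$, every point announced in phase $j$ satisfies
$$|y_i-m_j|_j\le\beta,\qquad |y_i-\hat\theta_j|_j\le\sqrt{\tau_j}/200 .$$
Proposition 5 applies to every tour, so the algorithm never falls back. Also $|\hat\theta_j-\theta^*|_j\le\delta$. Every tour point $p$ therefore satisfies
$$\|p-\theta^*\|_{P_j}\le\gamma^{-1/2}\big(2\delta+\sqrt{\tau_j}/200\big)\le\sqrt{\tau_j+1}\le\beta. \tag{11}$$

**Step 3:** Let $\mathcal E_j=\{u:\|u-\theta^*\|_{P_j}\le\beta\}$. For $2\le j\le J+1$ and $u\in\mathcal E_j$, equation (7) gives
$$|u-\hat\theta_{j-1}|_{j-1}\le2\beta/\sqrt M\le\delta.$$
Thus every action $x$ that is optimal at a point of $\mathcal E_j$ belongs to $X_{j-1}(\hat\theta_{j-1})$. This includes an action $x^*$ that is optimal at $\theta^*$.

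The last tour of phase $j-1$ used a spanner of exactly this set, so
$$c_{j-1}xx^\top\preceq c_{j-1}V_{j-1}\preceq P_j.$$
For $j=1$, the same conclusion follows from $\|x\|\le1$. Therefore, if $x$ is optimal at $u\in\mathcal E_j$,
$$\langle x^*-x,\theta^*\rangle\le\langle x^*-x,\theta^*-u\rangle\le\frac{2\|u-\theta^*\|_{P_j}}{\sqrt{c_{j-1}}}. \tag{12}$$

**Step 4:** Phase $j$ lasts at most $2d(\tau_j+1)n_j$ rounds. By (11) and (12), its regret is at most
$$4d(\tau_j+1)^{3/2}\frac{n_j}{\sqrt{c_{j-1}}}\le4d(\tau_j+1)^{3/2}\big(B+(M+1)^{J-j}\big).$$
The depths have bounded moments, and $M\ge2d$. The phases therefore contribute $O(JdB+n_0)$ in expectation.

**Step 5:** Apply Lemma 1 to each unit projection of $P_{J+1}^{1/2}(\theta-m_{J+1})$. It shows that the final posterior mean is within distance $1$ of $m_{J+1}$ in the $P_{J+1}$-norm. This mean therefore lies in $\mathcal E_{J+1}$. By (12), the final rounds cost at most $2T\beta/\sqrt{c_J}$.

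Unrolling the definition of $c_j$ gives
$$\log c_J\ge\sum_{i=0}^{J-1}2^{-i}\big(\log B-i\log(M+1)\big)\ge(2-2^{1-J})\log B-2\log(M+1).$$
The final cost is thus at most $2T\beta(M+1)/B^{1-2^{-J}}=2dB$.

Substituting $M=O(d^2\beta^4)$ and $\beta^2=O(d+\log T)$ proves the general regret and warm-start bounds. For $J=\lceil\log_2\log T\rceil$, the exponent is at most $1/2+1/\log T$. Its base is polynomial in $T$, so the excess over $1/2$ costs a constant factor. ∎

**Remark.** For any fixed $\eta>0$, a constant number of phases gives regret $\mathrm{poly}(d)\,T^{1/2+\eta}+O(n_0)$, with $n_0$ polynomial in $G$, $d$ and $\log T$.

## 4. Necessity of the Warm Start

The next result quantifies the obstruction of [8] for noisy rewards. Its proof needs only that agents see earlier actions.

**Theorem 9.** Consider $K\ge2$ arms and any prior with a finite mean and $\mathbb E\theta_1>\mathbb E\theta_2$. There are $p>0$ and $D\ge1$, depending only on the prior, such that every publicly BIC policy with a warm start of size $n_0$ satisfies
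$$\sup_{\theta^*\in[-D,D]^K}R(T,\theta^*)\ge p^2\,T\,e^{-4D^2n_0}.$$

*Proof.*

**Step 1:** Let $Y=\theta_1-\theta_2$. Let $A_t$ be the event that arm 2 is first recommended in round $t$, and $A_\infty$ the event that it is never recommended. Agent $t$ knows whether $A_t$ occurred, so incentive compatibility gives $\mathbb E[Y\mathbf 1_{A_t}]\le0$. Summing over $t$ gives
$$\mathbb E[Y\mathbf 1_{A_\infty}]\ge\mathbb EY>0.$$
Since $Y$ is integrable, $\Pr(A_\infty)\ge2p$ for some $p>0$ depending only on the prior.

**Step 2:** Choose $D$ with $\Pr(\|\theta\|_\infty>D-1)\le p$. Some $\theta'\in[-(D-1),D-1]^K$ then has $\Pr_{\theta'}(A_\infty)\ge p$. Obtain $\theta^*$ by changing its second coordinate to $D$.

The event $A_\infty$ is determined by the warm start, the reward sequences of the other arms, and the policy's randomness. Under the two parameters, these differ in law only through the $n_0$ initial samples of arm 2. Their likelihood ratio has second moment $e^{n_0(D-\theta_2')^2}\le e^{4D^2n_0}$.

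Cauchy–Schwarz gives $\Pr_{\theta^*}(A_\infty)\ge p^2e^{-4D^2n_0}$. On this event, every round has regret at least $1$. ∎

**Remark.** Fix a prior satisfying Assumption 2 with unequal means, and a sufficiently large $D$. Theorems 7 and 9 show that $\Theta(\log T)$ initial samples per arm are necessary and sufficient for $\tilde O(\sqrt T)$ regret. With $o(\log T)$ samples, the worst-case regret is $T^{1-o(1)}$.

## 5. Related Work

Kremer et al. [1] and Che and Hörner [2] introduced incentivized exploration. The latter also consider public recommendations, in a continuous-time model with a single product. Mansour et al. [3] and Sellke and Slivkins [4] obtain low regret with private recommendations. Sellke [5] treats linear bandits with separated actions, Schiffer and Sellke [6] collect initial data on the unit ball, and Kalvit et al. [7] allow private types and correlated priors. Those results also keep each recommendation private.

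The closest work is that of Bahar et al. [8], which has deterministic rewards, two actions and limited visibility. Their later model [9] lets each agent observe her predecessor. Immorlica et al. [10] let the principal choose the observation structure for frequentist agents. Chakarov et al. [11] study agents with outside information, and Ramalingam et al. [12] obtain approximate incentives without knowing the prior. Theorem 7 allows complete visibility and is within logarithmic factors of the minimax rate without incentives [22].

Several ingredients are established ideas. Announcement (1) is a form of report-noisy-max [13]. Gradual noise removal appears in [14], and geometric stopping in [15]. Riyazat and Ukwatta [16] treat Gaussian perturbation of a least-squares statistic as extra covariance that aids exploration; equation (6) gives such a decomposition for an observer's posterior. Controlling beliefs through the absence of a signal is familiar from dynamic persuasion [17], and the convexity step in Proposition 4 is close to Lemma 2.2 of [6]. Our outer loops use successive elimination [18] and a batch schedule of the kind in [19].

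## 6. Discussion and Limitations

### 6.1 Modelling Assumptions

We assume Gaussian rewards, a known smooth common prior, and known $T$ and $D$. Agents do not see one another's rewards. Algorithm 1 uses the standard convention that an indifferent agent follows the recommendation.

### 6.2 Remaining Gaps

For $K$ arms, the dependence of the warm start on $T$ is tight, but we do not claim that the logarithmic factors in the regret are. For general action sets, we do not know whether the exponent $11/4$ is optimal, or whether a polynomial warm start suffices for $\tilde O(\sqrt T)$ regret. Algorithm 2 uses exact posterior integrals, and we make no claim about its running time.

## 7. Conclusion

Incentivized exploration can achieve square-root regret even when every recommendation is public. A noisy comparison makes all surviving arms exactly equally attractive, and noise of secret depth lets the principal guide the posterior mean through a spanning set of plausible actions. For independent arms, complete visibility costs logarithmic factors in regret and a logarithmic warm start, which is unavoidable when the prior means differ.
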